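# Unit Turnover in Nonparametric Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric neural networks are trained by adding random units at a constant rate while a group penalty removes units. We ask what training converges to if the additions never stop. We show that fast addition overrides the objective. A ReLU network of any depth, grown from nothing by gradient flow, settles into a state in which every unit of hidden layer $l$ lives for $\frac{l+1}{2l}$ of its nominal lifetime. Although all units keep being replaced, the network computes the Gaussian process interpolant of the data, whatever the regularization parameter. With one hidden layer, this state attracts every initial network, including the global minimum of the objective. In an intermediate regime, we identify the objective that long-lived units actually descend and obtain a sharp threshold for their survival.

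## 1 Introduction

One way to choose the size of a network is to let it grow and shrink during training. Philipp & Carbonell (2017) penalize the length of every unit's incoming weight vector, or *fan-in*, and prove that the resulting objective has a minimum over networks of all widths. To search for it, they periodically add units with a random fan-in and a zero fan-out, and remove units whose fan-in has shrunk to zero.

A useless unit takes time to shrink, so the network always carries a population of recent additions. Let $m$ be the number of units added to a layer in the time it takes to shrink a fan-in from length 1 to length 0. In their experiments, $m=50$. This number does not appear in the objective, and the extra units are treated as overhead. Yet these units receive gradient while they live, and their initial fan-ins are supplied for free. Two questions arise if addition continues indefinitely. (A) How long do units live? (B) Which function does the network learn?

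We answer both for large $m$. Known kernel limits do not apply, because they require weights to stay near their initial values, whereas here every hidden weight is driven to zero. We study full-batch gradient flow with shrinkage and without normalization layers. For the angular normalization used by Philipp & Carbonell's optimizer AdaRad, we obtain a partial result.

Section 2 defines the process and treats networks of any depth. Section 3 treats trained networks with one hidden layer. We discuss related work in section 4 and conclude in section 5. All proofs are in the appendix.

## 2 The turnover process

Let $f(x)=\sigma(\cdots\sigma(xW_1)\cdots W_{L-1})\,a$, where $\sigma$ is the ReLU, $L\ge2$, hidden layer $l$ has $d_l$ units, and $a$ is the fan-in of the output unit. We fix $N$ nonzero inputs in the unit ball of $\mathbb R^{d_0}$, $d_0\ge2$, no two of them parallel, and a label vector $y\ne0$. Let $e\in\mathbb R^N$ be the vector of labels minus outputs. The objective is
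$$E=\tfrac12\|e\|^2+\lambda\Omega ,$$
where $\lambda>0$ and $\Omega$ is the sum of the Euclidean lengths of all fan-ins, including $a$.

We call $F=-\lambda^{-1}\nabla\frac12\|e\|^2$ the *force*. Where a pre-activation vanishes, $F$ may be any convex combination of the results of backpropagation with choices of $\sigma'(0)$ in $[0,1]$. The *turnover process* follows three rules.

1. **Descent.** Each fan-in $w$, with force $F_w$, obeys $\dot w=F_w-w/\|w\|$. At $a=0$, the last term may be any vector of length at most 1.
2. **Removal.** A hidden unit whose fan-in is zero is deleted with its fan-out.
3. **Addition.** At time $k/m$, $k=1,2,\dots$, each hidden layer receives a unit with index $k$ and zero fan-out. In layer 1, its fan-in is a uniformly random unit vector $v_k$. In layer $l\ge2$, its weight from each living unit $i<k$ of layer $l-1$ is $G_l(i,k)/\sqrt d$. Here $d$ is the number of these units, which we call its *parents*, and $G_l(i,k)$ is standard normal. All draws are independent.

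Time is thus measured in nominal lifetimes. Trajectories exist by the standard theory of differential inclusions, since $E$ does not increase between additions. They need not be unique. Our probability statements refer to events, determined by the random draws, on which the conclusion holds for all trajectories.

Define the usual Gaussian process kernels by $K_0(x,x')=x\cdot x'/d_0$ and $K_l(x,x')=\mathbb E\,\sigma(Z_x)\sigma(Z_{x'})$, where $Z$ is centered Gaussian with covariance $K_{l-1}$. We use the same symbols for Gram matrices and put $K=K_{L-1}$. On the data, $K_1$ is positive definite because the functions $v\mapsto\sigma(v\cdot x)$ have kinks on different hyperplanes. Each later $K_l$ is then positive definite because $Z$ has full support. Let
$$f_{\rm GP}(x)=K(x,\cdot)K^{-1}y,\qquad T_l=\frac{l+1}{2l}.$$

**Theorem 1.** *Fix $L$, the data, $\lambda$ and a test input $x$ in the unit ball. Start with no hidden units. There is $c>0$ such that, for all large $m$, with probability at least $1-\exp(-m^c)$, the following hold at all times $L\le t\le\exp(m^c)$.*

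*(i) Every unit added to layer $l$ is alive if its age is below $T_l-m^{-c}$, and has been removed if its age is above $T_l+m^{-c}$. Hence $d_l=(T_l+O(m^{-c}))\,m$.*

*(ii) $\|e\|\le m^{-1/3}$.*

*(iii) $|f(x)-f_{\rm GP}(x)|\le m^{-c}$.*

So the network replaces all of its units again and again while its predictions stay put. The limit does not depend on $\lambda$. The data are fitted even when the minimum of $E$ is the empty network.

Deeper units die early because they lose parents. If the parents live for time $T$, a unit of age $s$ retains a fraction $1-s/T$ of them. Shrinkage then consumes its remaining weights faster, by the factor $(1-s/T)^{-1/2}$. This leads to $T_l=1-1/(4T_{l-1})$, and so to the lifetimes $1,\frac34,\frac23,\frac58,\dots$

## 3 Turnover in trained networks

Theorem 1 leaves open whether units that are already useful can resist turnover. In this section, $L=2$.

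### 3.1 Fast addition erases every network

**Theorem 2.** *There are $m_0$ and $c>0$, depending only on the data and $\lambda$, with the following property. Let $m\ge m_0$ and start from any network. Almost surely, every unit is eventually removed. Moreover, there is a time $t_0$ such that for each $t\ge t_0$ and each test input, with probability at least $1-\exp(-m^c)$, no initial unit is left at time $t$ and (i)–(iii) hold.*

The rate $m_0$ does not depend on the width or the weights of the initial network, and there is no upper limit on $t$. In particular, adding units that do not change the output destroys the global minimum of $E$.

AdaRad rescales the component of the force orthogonal to each fan-in. Doing this in the hidden layer does not stop turnover.

**Proposition 1.** *Multiply the orthogonal component of the force on each hidden fan-in by an arbitrary nonnegative, time-dependent factor, and suppose that no hidden fan-in rotates at angular speed above $S$. Then theorem 2 holds without (iii), with $m_0$ depending also on $S$.*

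### 3.2 The objective seen by long-lived units

Trained units and added units compete on equal terms when the labels are of order $m^{2/3}$. Fix a network $V^0$, let $\bar y=f(V^0)$ be its outputs on the data, and define
$$\bar E(V)=4\,(\bar y-f(V))^\top K^{-1}(\bar y-f(V))+\Omega(V).$$

**Theorem 3.** *Suppose that along the gradient flow $V(\theta)$, $0\le\theta\le\theta_*$, of $\bar E$ from $V^0$, neither the output fan-in nor any hidden pre-activation on the data vanishes. Put $M=m^{1/3}$. Run the turnover process with labels $M^2\bar y$ from the network $MV^0$, which fits them exactly. As $m\to\infty$, the weights of the initial units at time $M\theta$, divided by $M$, converge to $V(\theta)$ in probability, uniformly on $[0,\theta_*]$.*

Compare $\bar E$ with $E/\lambda=\frac12e^\top\lambda^{-1}e+\Omega$. In the original scale, the added units have replaced the number $\lambda$ by the matrix $mK/8$. Already for one datapoint, this produces a discontinuous transition.

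**Proposition 2.** *Take one input $x$ of length 1 with label $A$. Start from one unit with fan-in $\sqrt A\,x$ and fan-out $\sqrt A$. Let*
$$m_*=32\,d_0\,(A/3)^{3/2},$$
*and let $m,A\to\infty$ with $m/m_*$ fixed. The following hold with probability tending to 1. If $m<m_*$, the unit contributes more than $A/3$ to the output until any fixed multiple of the time $m^{1/3}$. If $m>m_*$, its contribution falls below any fixed fraction of $A$ within time $O(m^{1/3})$.*

## 4 Further background

The kernels $K_l$ describe wide random networks (Neal, 1996; Cho & Saul, 2009; Daniely et al., 2016; Lee et al., 2018). Wide networks that stay near their initialization behave like kernel methods (Jacot et al., 2018; Du et al., 2019; Chizat et al., 2019). From this literature we borrow layerwise concentration, and the strategy of first assuming and then verifying that the loss barely moves the hidden weights. In our setting, the widths, the connections and the weight scales are themselves produced by the dynamics.

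Weight decay ordinarily brings the kernel phase to an end (Lewkowycz & Gur-Ari, 2020; Lyu et al., 2024). Theorem 2 gives a passage in the opposite direction. The closest phenomenon we know is that Langevin noise with weight decay also yields Gaussian process predictions in wide networks (Naveh et al., 2021). That analysis rests on an explicit Gibbs distribution, which is not available here.

Births and deaths have been used to prove that particle methods minimize their objective (Rotskoff et al., 2019; Wei et al., 2019; De Castro et al., 2026). Our results describe how sustained births change the problem being solved. Replacing or adding units has also been studied empirically (Dohare et al., 2024; Lillo & Cheney, 2026). We know of no earlier theorem on the long-run behavior of the scheme of Philipp & Carbonell.

## 5 Conclusion

The rate of unit addition determines what a nonparametric network learns. Fast addition yields an exact law for lifetimes and widths, and a Gaussian process predictor. With one hidden layer, it erases any earlier training, and at intermediate rates it changes the loss that trained units descend.

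Our constants are not optimized, and we make no claim about experiments at $m=50$. We have not extended theorem 2 to deeper networks, nor identified the function learned under AdaRad.

## References

- J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming*, 2021.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- Y. Cho, L. Saul. Kernel methods for deep learning. *NIPS*, 2009.
- A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. *NIPS*, 2016.
- Y. De Castro, S. Gadat, C. Marteau. Fast Spawn&Prune. arXiv:2605.19784, 2026.
- S. Dohare et al. Loss of plasticity in deep continual learning. *Nature*, 2024.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. *NeurIPS*, 2018.
- S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
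- A. Halanay. *Differential Equations: Stability, Oscillations, Time Lags*. Academic Press, 1966.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. *NeurIPS*, 2018.
- J. Lee et al. Deep neural networks as Gaussian processes. *ICLR*, 2018.
- A. Lewkowycz, G. Gur-Ari. On the training dynamics of deep networks with $L_2$ regularization. *NeurIPS*, 2020.
- L. Lillo, N. Cheney. On the stability of growth in structural plasticity. arXiv:2605.15435, 2026.
- K. Lyu et al. Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*, 2024.
- G. Naveh, O. Ben David, H. Sompolinsky, Z. Ringel. Predicting the outputs of finite deep neural networks trained with noisy gradients. *Physical Review E*, 2021.
- R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.
- G. Philipp, J. Carbonell. Nonparametric neural networks. *ICLR*, 2017. arXiv:1712.05440.
- G. Rotskoff, S. Jelassi, J. Bruna, E. Vanden-Eijnden. Global convergence of neuron birth-death dynamics. *ICML*, 2019.
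- C. Wei, J. Lee, Q. Liu, T. Ma. Regularization matters. *NeurIPS*, 2019.

## 6 Appendix

### 6.1 Preliminaries

We use the following conventions.

- $m$ is large. The constants $c,C>0$ depend on the fixed quantities and may change between lines.
- $\ell=m^\epsilon$, and $A\lesssim B$ means $A\le\ell^CB$. The constants do not depend on $\epsilon>0$, which is chosen small at the end.
- Norms are Euclidean or Frobenius unless marked. We put $\bar t=\min(t,1)$.
- Unit $k$ is born at time $b=k/m$. Its fan-in $w_k$ has length $r_k$, direction $\hat w_k$ and force $F_k$. The collection of all directions, including that of $a$, is $\hat W$. The force on all hidden fan-ins is $F_{\rm hid}$.
- $\phi(w)$ is the vector of values $\sigma(w\cdot x)$ over the inputs.
- $X_l$ holds the activations of layer $l$, with a row per input and a column per unit. Columns of units not alive are zero. We put $X=X_{L-1}$. A superscript $+$ adds a row for the test input.

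An absolutely continuous function has zero derivative almost everywhere on its zero set. So the chain rule holds along trajectories for every admissible force (cf. Bolte & Pauwels, 2021). With $U$ the number of living units, including the output, we have almost everywhere
$$\frac1{2\lambda}\frac d{dt}\|e\|^2=-\|F\|^2+\langle F,\hat W\rangle\le-\frac12\|F\|^2+\frac U2,\tag{1}$$
$$\frac12\frac d{dt}\|a\|^2=\lambda^{-1}\langle e,y-e\rangle-\|a\|,\qquad |\dot r_k+1|\le\|F_k\|.\tag{2}$$
The force on $a$ is $X^\top e/\lambda$. Additions and removals leave $e$ unchanged and do not lengthen any existing fan-in.

In layer 1, monotonicity of the subgradient of the norm gives
$$\|w_k(t)-(1-t+b)_+v_k\|\le\int_b^t\|F_k\|,\tag{3}$$
where $w_k=F_k=0$ after removal. By Hoeffding's inequality, each interval $J$ of indices satisfies
$$\Big\|\sum_{k\in J}\phi(v_k)\phi(v_k)^\top-|J|K_1\Big\|\lesssim\sqrt{|J|}\tag{4}$$
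except with probability $e^{-\ell^2}$, also with the test input included. Summation by parts extends (4) to sums with weights of bounded variation.

**Lemma 1.** *Suppose that for all $s\in[t-m^{-1/3},t]$ we have $\|a(s)\|,\|e(s)\|\lesssim m^{-1/2}$ and $X^+(t)X^+(s)^\top=\kappa K+O(m^{1-c})$, where $0\le\kappa\le Cm$ and $c\le\frac12$. Then $|f(x)-f_{\rm GP}(x)|\lesssim m^{-c}$ at time $t$.*

*Proof.* Write $f_{\rm GP}(x)=\gamma^\top y$ with $\gamma=K^{-1}K(\cdot,x)$. Let $\psi$ be the test row of $X^+(t)$ minus $\gamma^\top X(t)$. Then $f(x)=\gamma^\top(y-e)+\psi a$ and $\psi X(s)^\top=O(m^{1-c})$.

Since $y\ne0$ and $e$ is small, $a\ne0$ on the interval. Put $\omega(s)=\exp(-\int_s^t\|a\|^{-1})$ and $s_0=t-m^{-1/3}$. The vector $\psi$ is supported on units alive at time $t$, and units are born with zero output weight. Hence
$$\psi a(t)=\omega(s_0)\,\psi a(s_0)+\lambda^{-1}\int_{s_0}^t\omega(s)\,\psi X(s)^\top e(s)\,ds .$$
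The first term is smaller than any power of $m$. Since $\int\omega\lesssim m^{-1/2}$, the second is $\lesssim m^{-c}$. ∎

### 6.2 Proof of theorem 1

Lemma 2 describes an idealized population without force. Lemmas 3 and 4 show that the network follows it while the hidden force is small. Lemma 5 shows that the hidden force stays small.

Put $Q_1(b,t)=1-t+b$ and $\beta_1(t)=(t-1)_+$. For $l\ge2$, write $\beta=\beta_{l-1}$ and define, for $\beta(t)<b\le t$,
$$Q_l(b,t)=1-\int_b^t\sqrt{\frac{b-\beta(b)}{b-\beta(s)}}\,ds,\qquad \beta_l(t)=\inf\{b\in(\beta(t),t]:Q_l(b,t)>0\},$$
with $\beta_l(0)=0$. In the idealized population, $\beta_l(t)$ is the birth time of the oldest living unit, and $Q_l$ is the factor by which a unit's weights have shrunk.

**Lemma 2.**

*(a) $\beta_l$ is nondecreasing and vanishes on $[0,1]$. If $b>\beta_l(t)$, then $Q_l(b,t)\ge b-\beta_l(t)$.*

*(b) $c\bar t\le t-\beta_l(t)\le\bar t$, and $Q_l(b,t)\ge\frac12$ when $t-b\le c\bar t$.*

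*(c) $\beta_l(t+s)-\beta_l(t)\le l\,s^{2/3}$ for $0\le s\le1$.*

*(d) $\beta_l(t)=t-T_l$ for $t\ge l$.*

*Proof.* We use induction on $l$. The case $l=1$ is immediate.

(a) The ratio under the root equals $1+\frac{\beta(s)-\beta(b)}{b-\beta(s)}$. It is at least 1 and nonincreasing in $b$. So $Q_l$ decreases in $t$, and $Q_l(b',t)-Q_l(b,t)\ge b'-b$ for $b'>b$. For $t\le1$, $Q_l=Q_1>0$.

(b) The upper bound follows from $\beta_l\ge\beta_1$. If $t-\beta(t)\ge c\bar t$ and $t-b\le c\bar t/2$, the integrand is at most $\sqrt{2/c}$. The other bounds follow with a smaller $c$.

(c) Let $u>s^{2/3}$ and $b=\max(\beta_l(t),\beta(t+s))+u$. We may assume $b\le t+s$. Up to time $t+s$, the integrand is at most $u^{-1/2}$. So $Q_l(b,t+s)\ge\min(u,1)-su^{-1/2}>0$, and $\beta_l(t+s)\le b$. Now use $\beta(t)\le\beta_l(t)$ and the induction hypothesis.

(d) Put $T=T_{l-1}>\frac12$. All relevant $b$ exceed $t-1\ge l-1$. Therefore
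$$Q_l(b,t)=1-2T\Big(1-\sqrt{1-(t-b)/T}\Big),$$
which vanishes at $t-b=1-1/(4T)=T_l$. ∎

We work up to time $e^\ell$. We assume (4) and the following for all $l\ge2$, all $k$ and all intervals $J$ of at most $3m$ indices in the relevant range:
$$\Big|\sum_{i\in J}G_l(i,k)^2-|J|\Big|\lesssim\sqrt{|J|},\qquad\Big\|\Big[\frac{1_{i<k}\,G_l(i,k)}{\sqrt{k\wedge m}}\Big]_{i,k\in J}\Big\|_{\rm op}\lesssim1.\tag{5}$$
The first bound is chi-square concentration. For the second, split the columns by the dyadic size $j$ of $k\wedge m$. Each block has $O(j)$ nonzero rows and columns, with independent centered Gaussian entries of variance $O(1/j)$, so the standard operator norm bound applies. We use $e^{O(\ell)}$ events, here and in lemma 4, each failing with probability at most $e^{-\ell^2}$.

Let $\delta=m^{-1/5}$. Let $\tau$ be the first time $t$ at which $\int_{(t-2)_+}^t\|F_{\rm hid}\|=\delta$, or $e^\ell$ if that is earlier.

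For a living unit, put $q_k(t)=\exp(-\int_b^tr_k^{-1})$. Let $P_t$ delete the coordinates of removed units, and put $h_k(t)=\|P_tw_k(b)\|$. Variation of constants gives
$$w_k(t)=q_k(t)P_tw_k(b)+\Delta_k(t),\qquad\|\Delta_k(t)\|\le\int_b^t\|F_k\|.\tag{6}$$
So, up to time $\tau$ and age 2,
$$-\dot q_k=q_k/r_k,\qquad|r_k-q_kh_k|\le\delta.\tag{7}$$

**Lemma 3.** *Let $\eta_1=m^{-1/7}$ and $\eta_l=\eta_{l-1}^{1/25}$. For $b\le t\le\tau$, unit $k$ of layer $l$ satisfies the following.*

*(a) If it is alive, its age is at most $1+2l\delta$.*

*(b) If $t\le\frac14$ and $k\ge\ell^C$, it is alive, $r_k\ge\frac12$, and $|q_k-(1-t+b)|\lesssim k^{-1/2}+\delta$.*

*(c) If $b>\eta_l$ and $|b-\beta_l(t)|>\eta_l$, it is alive exactly when $b>\beta_l(t)$. In that case, $r_k\ge\delta$ and $|q_k-Q_l(b,t)|\le\eta_l$.*

*Proof.* In layer 1, $h_k=1$ and $|r_k-(1-t+b)|\le\delta$, which gives all three statements. Let $l\ge2$ and assume them for layer $l-1$.

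(a) By age $1+2(l-1)\delta$, all parents are gone, so $r_k\le\delta$. By (2), the unit is removed within a further time $2\delta$.

(b) All but the first $\lesssim1$ parents stay alive. By (5), $|h_k-1|\lesssim k^{-1/2}$. Now integrate (7).

(c) Put $\beta=\beta_{l-1}$ and $u=\eta_{l-1}^{1/4}$, so that $\delta\le u^4$. Since $b>\sqrt u$, lemma 2(b) gives $b-\beta(b)\ge c\sqrt u$. Let $d$ be the number of parents. The induction hypothesis and (5) give
$$d=m\big(b-\beta(b)+O(u^4)\big),\qquad d\,h_k(s)^2=m\big((b-\beta(s))_++O(u^4)\big).\tag{8}$$
Let $s_1$ be the first time at which $b-\beta(s)\le u$ or $q_k(s)\le u$. Until then, $h_k\ge\sqrt u/2$, so $r_k\ge\delta$ and the unit is alive. By (7) and (8),
$$-\dot q_k=\sqrt{\frac{b-\beta(b)}{b-\beta(s)}}\,\big(1+O(u^2)\big).$$
Since $q_k$ falls by at most 1, this gives $|q_k(s)-Q_l(b,s)|=O(u^2)$. In particular, $Q_l(b,s)>0$ and $b\ge\beta_l(s)$ until time $s_1$.

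At time $s_1$, lemma 2(a) and $\beta_l\ge\beta$ give $b-\beta_l(s_1)\le2u$. Hence $b>\beta_l(t)+\eta_l$ implies $t<s_1$, which proves the claims in this case.

If instead $b<\beta_l(t)-\eta_l$, then $s_1<t$ and $\beta_l(t)-\beta_l(s_1)>\eta_l$. By lemma 2(c), $t-s_1\ge(\eta_l/L)^{3/2}\gg u^{1/4}$. But (8) gives $q_kh_k\le Cu^{1/4}$ at time $s_1$. So by (2) and (7), the unit is removed before time $t$. ∎

**Lemma 4.** *There are matrices $\tilde X_l(t)$, for $t$ a multiple of $1/m$, with the following property. If $m^{-1/2}\le s\le\tau$, $|t-s|\le m^{-1/4}\bar s$ and $n=m\bar s$, then*
$$\|X_l^+(s)-\tilde X_l(t)\|\le m^{-c}\sqrt n,\qquad\tilde X_l(t)\tilde X_l(t)^\top=\kappa K_l+O(m^{-c}n),$$
*where $cn\le\kappa\le Cn$. Also, $\|W_l(s)\|_{\rm op}\lesssim1$ and $\|\hat W_l(s)\|_{\rm op}\le m^{-c}\sqrt n$ for $2\le l<L$.*

*Proof.* We define a reference network with deterministic shrinkage factors. Its first layer has columns $\tilde X_1(k)=(1-t+b)_+\phi(v_k)$ for $b\le t$, and zero otherwise. For $l\ge2$, let
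$$\zeta_k=\sum_{i<k}\tilde X_{l-1}(i)\,G_l(i,k),\qquad\tilde X_l(k)=p_k\,\sigma(\zeta_k),\qquad p_k=\frac{Q_l(b,t)}{\sqrt{m(b-\beta_{l-1}(b))}},$$
where $p_k=0$ unless $\beta_l(t)<b\le t$. By lemma 2(b), $p_k^2\le C/(k\wedge m)$. At most $k\wedge m$ nonzero columns precede column $k$. Given the previous layer, the $\zeta_k$ are independent Gaussian vectors. So, by induction, $\|\zeta_k\|\lesssim\sqrt{k\wedge m}$ and $\|\tilde X_l(k)\|\lesssim1$.

Put $\mu_1(k)=(1-t+b)_+^2\,1_{b\le t}$ and $\mu_l(k)=p_k^2\sum_{i<k}\mu_{l-1}(i)$. These numbers are at most $C$.

*Claim 1: For all $k$,*
$$\Big\|\sum_{i<k}\big(\tilde X_l(i)\tilde X_l(i)^\top-\mu_l(i)K_l\big)\Big\|\lesssim(k\wedge m)^{1-2^{-l}}.$$

For $l=1$, use (4). For $l\ge2$, the conditional covariance of $p_i\zeta_i$ differs from $\mu_l(i)K_{l-1}$ by $\lesssim(i\wedge m)^{-2^{1-l}}$. The map $\Sigma\mapsto\mathbb E\,\sigma(Z)\sigma(Z)^\top$, $Z\sim\mathcal N(0,\Sigma)$, is homogeneous of degree 1. It is also $\frac12$-Hölder on bounded sets, because the matrix square root is. Summing the errors of the conditional means gives the claimed order. By Bernstein's inequality, the fluctuation around these means is $\lesssim\sqrt{k\wedge m}$.

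*Claim 2: $\kappa=\sum_k\mu_l(k)\ge cn$.*

Suppose that $\mu_{l-1}\ge c$ on the youngest $cn$ indices, as is true in layer 1. For $k$ in the younger half of them, $\sum_{i<k}\mu_{l-1}(i)\ge c'n$. By lemma 2(b), $p_k^2\ge c'/n$ on the youngest $c'n$ indices. So the same property holds in layer $l$.

*Claim 3: Let $l\ge2$. Put $\hat p_k=q_k(s)/\sqrt d$ if unit $k$ is alive at time $s$ and was born with $d$ parents, and $\hat p_k=0$ otherwise. Then $\hat p_k\lesssim(k\wedge m)^{-1/2}$ for all $k$, and $|\hat p_k-p_k|\le m^{-c}(k\wedge m)^{-1/2}$ for all but $m^{-c}n$ indices.*

The first bound holds because $k\wedge m\lesssim d$, by lemma 3(b) for $b\le\frac14$ and by (8) otherwise.

For the second, discard the units born between $s$ and $t$. If $s\le\frac14$, also discard $k\le m^{1/4}$ and apply lemma 3(b). If $s>\frac14$, also discard those with $b\le\sqrt{\eta_l}$ or $|b-\beta_l(s)|\le2\eta_l$. Lemma 2(c) gives $|\beta_l(t)-\beta_l(s)|\le\eta_l$. The remaining living units therefore satisfy $|Q_l(b,t)-Q_l(b,s)|\le m^{-1/4}\eta_l^{-1/2}\le\eta_l$. Lemma 3(c) and (8) finish the claim.

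We now compare the two networks. In layer 1, the required bound follows from (3). For $l\ge2$, the matrix with columns $\Delta_k$ has norm at most $\delta$, by (6), lemma 3(a) and Minkowski's inequality. Since $\sigma$ is 1-Lipschitz, (5), (6) and claim 3 give
$$\|X_l^+-\tilde X_l\|\lesssim\|X_{l-1}^+-\tilde X_{l-1}\|+\Big(\sum_k(\hat p_k-p_k)^2\|\zeta_k\|^2\Big)^{1/2}+\delta\|X_{l-1}^+\|.$$
The sum has $O(n)$ nonzero terms. By claim 3 and induction, the right side is at most $m^{-c}\sqrt n$.

The same decomposition gives $\|W_l\|_{\rm op}\lesssim1$. By lemma 3, at most $m^{-c}n$ living units have $r_k<\delta$. Treating those columns separately, we get $\|\hat W_l\|_{\rm op}\lesssim\delta^{-1}+\sqrt{m^{-c}n}$. This suffices because $\sqrt n\ge m^{1/4}$. ∎

**Lemma 5.** *$\tau=e^\ell$, and $\|a\|,\|e\|\lesssim m^{-1/2}$ on $[1,e^\ell]$.*

*Proof.* Let $m^{-1/2}\le t\le\tau$ and $n=m\bar t$. By lemma 4, $XX^\top\succeq cnI$, activation vectors have norm $\lesssim\sqrt n$, and the derivative of an output with respect to any hidden layer has norm $\lesssim\|a\|$. Hence
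$$\|F_{\rm hid}\|\lesssim\sqrt n\,\|a\|\,\|e\|.\tag{9}$$
In $\langle F,\hat W\rangle$, the output contributes at most $C\sqrt n\|e\|$. Each hidden layer contributes at most $m^{-c}n\|a\|\|e\|$. This uses the bound on $\|\hat W_l\|_{\rm op}$ for $l\ge2$, and $\|\hat W_1\|\le C\sqrt n$. So (1) and (2) give
$$\|e\|'\le-cn\|e\|+C\sqrt n+m^{-c}n\|a\|,\qquad\|a\|\,\|a\|'\le C_0\|e\|-\|a\|,\tag{10}$$
where $C_0=\|y\|/\lambda$.

Let $t_1=\ell m^{-1/2}$. Since $U\le Lmt+1$, integrating (1) gives $\|e\|\lesssim1$ on $[0,t_1]$ and $\int_0^{t_1}\|F\|^2\lesssim1$. Thus $\int_0^{t_1}\|F\|\lesssim m^{-1/4}$. It follows that $\tau>t_1$ and that $\|a\|\lesssim m^{-1/4}$ on $[0,t_1]$. Applying (10) on $[m^{-1/2},t_1]$ yields $\|e(t_1)\|\lesssim m^{-1/4}$.

Let $B$ be a large power of $\ell$ and put
$$\alpha(t)=B^2m^{-1/2}\Big(1+\frac1{t+2Bm^{-1/4}}\Big).$$
For $t\ge t_1$, we have $|\alpha'|\le\frac14$, $|\alpha'|\le m^{1/4}\alpha$ and $\alpha\ge B/(4\sqrt n)$. The inequalities $\|a\|<\alpha$ and $\|e\|<\alpha/(4C_0)$ hold at time $t_1$. While they hold, (10) shows the following.

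- If $\|a\|\ge\alpha/2$, then $\|a\|'\le-\frac12<\alpha'$.
- If $\|e\|\ge\alpha/(8C_0)$, then $\|e\|'\le-cn\alpha<\alpha'/(4C_0)$.

So both persist until $\tau$. By (9), the integral of $\|F_{\rm hid}\|$ over any interval of length at most 2 in $[0,\tau]$ is $\lesssim m^{-1/4}+\sqrt m\int\alpha^2\lesssim m^{-1/4}$. This is less than $\delta$, so $\tau=e^\ell$. ∎

*Proof of theorem 1.* Lemma 5 gives (ii) and makes lemmas 3 and 4 valid up to time $e^\ell$. Lemmas 2(d) and 3 give (i). Finally, lemma 4 compares all the matrices $X^+(s)$, $s\in[t-m^{-1/3},t]$, with a single reference matrix. So lemma 1 applies and gives (iii). ∎

### 6.3 Proof of theorem 2 and proposition 1

*Proof of theorem 2.* Let $R=1+\|y\|^2/(2\lambda)$. No constant below depends on the initial network.

*Claim 1: After a time depending on the initial network, $\|a\|\le R$ and all $r_k\le1+R$.*

Since $\langle e,y-e\rangle\le\|y\|^2/4$, (2) gives $\|a\|'\le-\frac12$ whenever $\|a\|\ge R$. By homogeneity, the force cancels in the derivative of $r_k^2-a_k^2$ (cf. Du et al., 2018), leaving
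$$(r_k^2-a_k^2)'\le-2(r_k-|a_k|).\tag{11}$$
So added units always have $r_k^2-a_k^2\le1$. For initial units, this quantity cannot increase while positive. Once $\|a\|\le R$, it decreases at rate at least $2/(1+2R)$ while it exceeds 1.

*Claim 2: From then on, $\int\|F_{\rm hid}\|^2\le C$ over every interval of length 1. After a further time $2(1+R)$, $d_1\le Cm$.*

By (2), $(\|a\|^2)'\le(\|y\|^2-\|e\|^2)/\lambda$. Hence $\int\|e\|^2\le\|y\|^2+\lambda R^2$ over such an interval. The first statement follows because $\|F_k\|\le C|a_k|\|e\|$.

A unit that lives through an interval of length $2(1+R)$ needs $\int\|F_k\|\ge1+R$ on it. By the Cauchy–Schwarz inequality, at most $C$ units can do so. All other living units were added during the interval.

*Claim 3: Let $t$ be large, and suppose that (4) holds for all intervals of units born in $[t-4R-6,\,t]$. Then no initial unit is left at time $t$, and (i)–(iii) hold.*

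At any time in $[t-4R-5,\,t]$, consider the units added during the last half unit of time. By (3) and claim 2, their activation matrix is within $C$ of its value without force. By (4), $XX^\top\succeq cmI$. Claims 1 and 2 give $|\langle F,\hat W\rangle|\le C\sqrt m\|e\|$. So (1) gives
$$\|e\|'\le-cm\|e\|+C\sqrt m.\tag{12}$$
Starting at time $t-4R-5$, the following happen in order.

1. Within time 1, $\|e\|\le C$ at some moment, by the bound on $\int\|e\|^2$.
2. After a further time 1, $\|e\|\le Cm^{-1/2}$, by (12).
3. After a further time $2R$, $\|a\|\le Cm^{-1/2}$, by (2). Hence $\|F_k\|\le C/m$.
4. After a further time $2(1+R)$, all units present at the end of step 3 are gone.

The bounds in steps 2 and 3 persist until time $t$. So all later units have lifetime $1+O(1/m)$, which gives (i), and step 2 gives (ii). By (3) and (4), $X^+(t)X^+(s)^\top=\frac m3K+O(m^{2/3})$ for $s\in[t-m^{-1/3},t]$. Lemma 1 gives (iii).

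The hypothesis of claim 3 has probability at least $1-e^{-\ell}$. For disjoint windows these events are independent, so almost surely infinitely many occur. Each leaves no unit older than 2. Hence every unit is removed. ∎

*Proof of proposition 1.* Equations (2) and (11) do not involve the orthogonal components of the hidden forces, so claims 1 and 2 are unchanged.

In claim 3, consider instead the units of age at most $c'/(1+S)$, for a small constant $c'$. They have rotated by at most $c'$. By claim 2, all but $C$ of them are alive with $r_k\ge\frac12$. So $XX^\top\succeq cmI$, with $c$ depending on $S$. The rescaled components make a nonpositive contribution to the derivative of $\|e\|^2$. Therefore (12) and steps 1–4 remain valid. ∎

### 6.4 Proof of theorem 3 and proposition 2

*Proof of theorem 3.* Assume (4) for all intervals of units born before time $M\theta_*$. This has probability tending to 1, and the rest of the argument is deterministic.

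Let $V_m$ be the weights of the initial units divided by $M$. Put $\xi=Me/\lambda$ and $I(t)=\int_{(t-2)_+}^t\|\xi\|$. Fix a compact neighborhood of the path $V$ on which neither a pre-activation nor the output fan-in vanishes. We stop when $V_m$ leaves it, when $I$ reaches $M^{1/4}$, or at time $M\theta_*$.

Until then, an added unit of age at most 2 has $r_k\le1+|a_k|$ by (11), and $|a_k|'\le Cr_k\|\xi\|/M$. Hence $|a_k|\le CI/M$ and $\int\|F_k\|\le CM^{-3/2}$. By (2) and (3), it is removed at age $1+O(M^{-3/2})$, and at age $u$ it has $w_k=(1-u)v_k+O(M^{-3/2})$.

The added output weights have total norm $O(M^{3/4})$, so $cM\le\|a\|\le CM$. Integrating the equation for $a_k$ gives
$$a_k(t)=\frac1M\int_0^u(1-u+s)\,\phi(v_k)^\top\xi(t-s)\,ds+O(I/M^2).\tag{13}$$
For $0\le s\le\bar t$, define
$$\rho_t(s)=\int_s^{\bar t}(1-u)(1-u+s)\,du,\qquad\pi_t(s)=\int_s^{\bar t}(1-u+s)\,du.$$
Then $\rho_t(0)\ge\bar t/3$ and $0\le\pi_t\le\bar t$. For $t\ge1$, we have $\int\rho_t=\frac18$ and $\int\pi_t=\rho_t(0)=\frac13$.

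*Claim 1: Up to errors $O((1+I+\|\xi\|)/M)$,*
$$\bar y-f(V_m)=K\int_0^{\bar t}\rho_t(s)\,\xi(t-s)\,ds,\tag{14}$$
$$\frac\lambda m\,\dot\xi=-K\Big(\rho_t(0)\,\xi-\int_0^{\bar t}\pi_t(s)\,\xi(t-s)\,ds\Big).\tag{15}$$

For (14), insert (13) into the output $\sum a_k\phi(w_k)$ of the added units, apply (4), and divide by $M^2$.

For (15), differentiating the outputs gives
$$\frac\lambda m\,\dot\xi=-\frac1mXX^\top\xi+\frac1{M^2}\sum_ka_k\phi(\hat w_k)+\frac{y-e}{M^2\|a\|}+O\Big(\frac{\|a\|^2\|\xi\|}m\Big).$$
The last term comes from the hidden force. It, the third term, and the contributions of the initial units are all within the stated error. For added units, $\|\hat w_k-v_k\|\le\min(2,\,CM^{-3/2}/|1-u|)$, whose sum is $O(m/M)$. So we may replace $\hat w_k$ by $v_k$ and apply (13) and (4).

*Claim 2: $I\le C$, and $\|\xi\|\le C$ for $t\ge C/M$.*

Since $e(0)=0$ and $U\le mt+C$, (1) gives $\|e\|\le C$ up to time $m^{-1/2}$. From then until time $\frac12$, $\|F\|^2\ge cmt\|e\|^2$, so (1) keeps $\|e\|\le C$. Thus $\|\xi\|\le CM$ on this initial interval.

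Let $t_1=C_1/M$ with $C_1$ large. Then $\int_0^{2t_1}\|\xi\|\le C$. For $t\ge t_1$, (15) gives
$$\frac\lambda m\|\xi\|'\le-c\bar t\,\|\xi\|+C\bar t\,(1+I).$$
Over $[t_1,2t_1]$, this damps the starting value by $e^{-cM}$. So $\|\xi(t)\|\le C(1+\int_0^t\|\xi\|)$ for $t\ge2t_1$. Gronwall's inequality bounds $\xi$ on $[2t_1,3]$.

For $t\ge3$, we use a comparison argument for delay equations in the manner of Halanay (1966). Work in an eigenbasis of $K$, with eigenvalues $\kappa_i>0$. Let $z(t)=Be^{C_2t/M}$, where the constant $B\ge1$ exceeds all $|\xi_i|$ on $[1,3]$. If some $|\xi_i|$ first reaches $z$ at time $t$, then (15) bounds $\frac\lambda m|\xi_i|'$ there by
$$-\kappa_i\,z(t)\int_0^1\pi_t(s)\big(1-e^{-C_2s/M}\big)\,ds+\frac{Cz(t)}M .$$
For large $C_2$, this is negative. By continuity, $|\xi_i|$ is then decreasing just before time $t$, a contradiction. Since $t\le M\theta_*$, the claim follows.

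We now pass to the limit in the slow time $\theta=t/M$. The added output weights have norm $o(M)$, so
$$\frac{dV_m}{d\theta}=\nabla f(V_m)^\top\xi-\nabla\Omega(V_m)+o(1).$$
By claim 2, $V_m$ moves by $O(1/M)$ before time $t=2t_1$. Afterwards, it is uniformly Lipschitz in $\theta$ and $\xi$ is bounded. Along a subsequence, the rescaled stopping times converge, $V_m$ converges uniformly to some $V_\infty$, and $\xi$ converges weakly to some $\xi_\infty$.

The convolution in (14) has range $1/M$ in slow time and total weight $\frac18$. Hence $\xi_\infty=8K^{-1}(\bar y-f(V_\infty))$. So $V_\infty$ is a gradient flow of $\bar E$ from $V^0$, and $V_\infty=V$ by uniqueness. In particular, for large $m$, the process is not stopped before $\theta_*$. ∎

*Proof of proposition 2.* Here $K=1/(2d_0)$, and $\bar y=A/m^{2/3}$ is fixed. Under the gradient flow of $\bar E$, the fan-in stays parallel to $x$, and its length $r$ stays equal to the fan-out. Thus
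$$\frac{dr}{d\theta}=16d_0\,r(\bar y-r^2)-1,\qquad r(0)=\sqrt{\bar y}.$$
The right side is largest at $r^2=\bar y/3$, where it equals $m_*/m-1$. If $m<m_*$, then $r$ decreases to a root with $r^2>\bar y/3$. If $m>m_*$, then $r$ reaches 0 in finite time. The unit's contribution to the output is a fraction $r^2/\bar y$ of $A$. Apply theorem 3 on any compact interval on which $r>0$. ∎
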